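# Sparsity of Caron–Fox graphs for arbitrary Lévy measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caron and Fox showed that a completely random measure with infinite activity generates a sparse graph, provided that its Lévy measure has a finite first moment. They conjectured that the stable process, which has no such moment, also gives a sparse graph. Later work obtained exact rates under integrability and regular variation. We remove both assumptions. For every infinite Lévy measure, and every nondecreasing doubling function $\Phi$ that grows at least as fast as $x\log\log x$, we give an integral test deciding whether the number of edges is almost surely $O(\Phi(N))$, where $N$ is the number of nodes. The test yields a formula for the sparsity exponent. We also show that the Caron–Fox bound $O(N^{2/(1+\sigma)})$ needs no moment condition, and we determine exactly how far regular variation can be relaxed before it fails. For power-law Lévy measures we find the upper envelope of the number of edges, with its constant. For the stable process this envelope has order $N\log N(\log\log N)^{1-\sigma}$, which settles the conjecture in a sharp form.

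*MSC:* Primary 05C80; secondary 60F15, 60G51, 60G55.

*Keywords:* random graphs, Lévy measure, integral test, stable process.

## 1. Introduction

Large networks usually contain only a small fraction of their possible edges, whereas an exchangeable infinite adjacency matrix produces a graph that is dense or empty. Caron and Fox (2017) avoided this obstruction by working with exchangeable random measures on the plane (Kallenberg, 1990). Their nodes are the atoms of a completely random measure (CRM) with Lévy measure $\rho$. Two nodes with weights $w$ and $w'$ are joined with probability $1-e^{-2ww'}$.

Let $N_\alpha$ and $N^{(e)}_\alpha$ be the numbers of nodes and edges observed up to time $\alpha$. The main theorem of Caron and Fox (Theorem 5 of the arXiv version) says that the graph is dense when $\rho$ is finite. When $\rho$ is infinite and
$$\int_0^\infty w\,\rho(dw)<\infty,\tag{1}$$
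they prove that $N^{(e)}_\alpha=o(N_\alpha^2)$. If in addition $\rho(x,\infty)\sim\ell(1/x)x^{-\sigma}$ at zero, with $0<\sigma<1$ and $\ell$ slowly varying and bounded away from zero, they obtain
$$N^{(e)}_\alpha=O\big(N_\alpha^{2/(1+\sigma)}\big)\quad\text{almost surely.}\tag{2}$$
Condition (1) excludes the stable process, whose sparsity is conjectured in their Remark 11.

Veitch and Roy (2015) and Borgs et al. (2018) extended the construction to general graphons on $\mathbb R_+^2$, and the former characterized the dense case among integrable graphons. The closest earlier work is that of Caron, Panero and Rousseau (2023). They give exact almost sure asymptotics for integrable graphons that have a regularly varying marginal and satisfy a bound on common neighbours. Their application to the Caron–Fox model assumes (1).

In those asymptotics the numbers of nodes and edges are each equivalent to a deterministic function of $\alpha$. This can fail without (1), because a single new node may multiply both numbers by a large factor. We therefore study the two numbers jointly, and obtain the following.

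- **A necessary and sufficient condition.** An integral test decides whether $N^{(e)}_\alpha=O(\Phi(N_\alpha))$, with no moment or regularity assumption on $\rho$ (Theorem 2). It identifies the sparsity exponent of every such graph (Corollary 3).
- **Sparsity.** Every infinite-activity CRM gives a sparse graph (Theorem 4).
- **Optimal exponents.** The bound (2) holds without (1). If the number of small jumps is only bounded below by a power $\sigma$, the best exponent is $2-\sigma$. We also find the best exponent in all intermediate cases (Theorem 7).
- **Exact constants.** For power-law Lévy measures with infinite mean there are four regimes, and we compute the upper envelope in each (Theorem 8).

Section 2 recalls the model and the results that we quote. Section 3 states the general theorems and Section 4 treats special cases. Section 5 discusses related work. The proofs are in the appendices.

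## 2. Background

### 2.1. Completely random measures

Let $\rho$ be a measure on $(0,\infty)$ with $\int\min(1,w)\rho(dw)<\infty$. The finite-activity case is settled by the theorem of Caron and Fox, so **we assume throughout that $\rho(0,\infty)=\infty$**. Put
$$\bar\rho(x)=\rho(x,\infty),\qquad f(x)=\inf\{w>0:\bar\rho(w)\le x\},\qquad\psi(t)=\int(1-e^{-tw})\rho(dw).$$
The inverse tail $f$ is positive and nonincreasing, and it is integrable on $(y,\infty)$ for every $y>0$. The Laplace exponent $\psi$ is increasing, concave and unbounded, with $\psi(0)=0$ and $\psi(t)=o(t)$ at infinity. In particular it is subadditive, and $\psi(st)\le\max(1,s)\psi(t)$.

Let $\Pi=\{(\theta_i,\vartheta_i)\}$ be a unit-rate Poisson process on $(0,\infty)^2$ and set $w_i=f(\vartheta_i)$. Then $\sum_iw_i\delta_{\theta_i}$ is a CRM with Lévy measure $\rho$. We write
$$W_\alpha=\sum_{\theta_i\le\alpha}w_i,\qquad V_\alpha=\sum_{\theta_i\le\alpha,\ \vartheta_i\le1}\psi(2w_i),\qquad K_\alpha(x)=\#\{i:\theta_i\le\alpha,\ \vartheta_i\le x\}.$$

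### 2.2. Undirected graphs

Given $\Pi$, edges are present independently. An edge between $i\ne j$ has probability $p_{ij}=1-e^{-2w_iw_j}$, and a loop at $i$ has probability $p_{ii}=1-e^{-w_i^2}$. In the graph induced on $\{i:\theta_i\le\alpha\}$, let $N_\alpha^{(e)}$ be the number of edges and $N_\alpha$ the number of nodes incident to an edge.

The integral of the associated graphon is $\bar M=\iint(1-e^{-2ww'})\rho(dw)\rho(dw')$, which may be infinite. It satisfies
$$\int_0^1\psi(2f)\le\bar M\le2\int_0^1\psi(2f)+2\Big(\int_1^\infty f\Big)^2.$$
Hence $V_\alpha/\alpha$ has a positive deterministic limit, which is finite exactly when $\bar M<\infty$.

### 2.3. Quoted results

**(R1)** If $\bar M<\infty$, then $N_\alpha^{(e)}\sim\bar M\alpha^2/2$ almost surely (Janson, 2017; Borgs et al., 2018; Caron, Panero and Rousseau, 2023).

**(R2)** If $X_n$ are positive and i.i.d. with infinite mean, then $\limsup X_n/(X_1+\dots+X_{n-1})=\infty$ almost surely (Kesten, 1971).

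**(R3)** If $\bar\rho$ is regularly varying with index $-s\in(-1,0)$ at zero or at infinity, then $\psi(1/x)\sim\Gamma(1-s)\bar\rho(x)$ at the same endpoint (Bertoin, 1996, Chapter III).

**(R4)** If $\psi(t)\sim ct^\beta$ as $t\downarrow0$, with $0<\beta<1$, then almost surely
$$\liminf_{\alpha\to\infty}\frac{W_\alpha(\log\log\alpha)^{(1-\beta)/\beta}}{\alpha^{1/\beta}}=\beta(1-\beta)^{(1-\beta)/\beta}c^{1/\beta}$$
(Fristedt and Pruitt, 1971; Bertoin, 1996, Section III.4).

**(R5)** If $\sum\Pr(G_n)=\infty$, then infinitely many of the events $G_n$ occur with probability at least $\limsup_{m}\big(\sum_{n\le m}\Pr(G_n)\big)^2/\sum_{k,n\le m}\Pr(G_k\cap G_n)$ (Kochen and Stone, 1964).

## 3. General properties

### 3.1. Sparsity

**Definition 1 (Gauge).** A *gauge* is a nondecreasing function $\Phi:(0,\infty)\to(0,\infty)$ such that
$$\sup_{x>0}\frac{\Phi(2x)}{\Phi(x)}<\infty\qquad\text{and}\qquad\liminf_{x\to\infty}\frac{\Phi(x)}{x\log\log x}>0.$$

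For $\alpha>0$ and $0<y\le1$, define
$$m(y)=\int_y^\infty f,\qquad\mathsf n(\alpha,y)=\alpha\,\psi\big(2\alpha m(y)\big),\qquad\mathsf e(\alpha,y)=\alpha^2\Big(1+\int_y^1\psi(2f)\Big).$$
Informally, $\mathsf n$ and $\mathsf e$ are the orders of the numbers of nodes and edges at time $\alpha$ if no point with $\vartheta_i\le y$ has yet arrived. That event has probability $e^{-\alpha y}$. Our main theorem shows that such delays determine how dense the graph can become.

**Theorem 2 (Integral test).** *Let $\Phi$ be a gauge, and put*
$$J(C)=\int_1^\infty\!\!\int_0^1\mathbf 1\big\{\mathsf e(\alpha,y)>C\,\Phi(\mathsf n(\alpha,y))\big\}\,e^{-\alpha y}\,dy\,d\alpha.$$
*If $J(C)<\infty$ for some $C>0$, then $N_\alpha^{(e)}=O(\Phi(N_\alpha))$ almost surely. Otherwise $\limsup_{\alpha\to\infty}N_\alpha^{(e)}/\Phi(N_\alpha)=\infty$ almost surely.*

**Corollary 3 (Sparsity exponent).** *Almost surely,*
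$$\limsup_{\alpha\to\infty}\frac{\log N_\alpha^{(e)}}{\log N_\alpha}=a_\rho:=\max\Big\{1,\ \limsup_{t\to\infty}\frac{\log\mathsf e(t,1/t)}{\log\mathsf n(t,1/t)}\Big\}.$$

The next theorem completes the dichotomy between dense and sparse graphs. It also describes the times at which the graph is sparsest.

**Theorem 4.** *Almost surely $N_\alpha^{(e)}=o(N_\alpha^2)$, and*
$$\liminf_{\alpha\to\infty}\frac{N_\alpha^{(e)}}{N_\alpha}=\begin{cases}\infty&\text{if }\bar M<\infty,\\1&\text{if }\bar M=\infty.\end{cases}$$

### 3.2. Numbers of edges and nodes

These results rest on two strong laws with random normalizations. All the statements of Section 3 are proved in Appendix A.

**Theorem 5.** *If $\bar M=\infty$, then $N_\alpha^{(e)}\sim\alpha V_\alpha$ almost surely. In all cases $N_\alpha^{(e)}/(\alpha V_\alpha)$ converges almost surely to a constant in $(0,\infty)$.*

**Theorem 6.** *Almost surely, $N_\alpha\sim\alpha\,\psi(2W_\alpha)$.*

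## 4. Special cases

The theorems of this section are proved in Appendix C.

### 4.1. Power bounds on the small jumps

Let $0<\sigma<1$ and $\sigma\le\kappa\le1$. Suppose that, for some positive constants,
$$c_1t^\sigma\le\psi(t)\le c_2t^\kappa\qquad(t\ge1).\tag{3}$$
This condition places no restriction on the large jumps. The lower bound holds whenever $\liminf_{x\downarrow0}x^\sigma\bar\rho(x)>0$, and the upper bound always holds with $\kappa=1$.

**Theorem 7.** *Under (3), $N_\alpha^{(e)}=O(N_\alpha^{a(\sigma,\kappa)})$ almost surely, where*
$$a(\sigma,\kappa)=\begin{cases}\dfrac2{1+\sigma}&\text{if }\kappa\le\dfrac{2\sigma}{1+\sigma},\\[3mm]2-\dfrac{\sigma\kappa}{\kappa-\sigma+\sigma\kappa}&\text{if }\kappa>\dfrac{2\sigma}{1+\sigma}.\end{cases}$$
*For each pair $(\sigma,\kappa)$, some Lévy measure satisfying (3) has $a_\rho=a(\sigma,\kappa)$.*

By (R3), the regular variation hypothesis of Caron and Fox implies (3) for every $\kappa>\sigma$. Since $\sigma<2\sigma/(1+\sigma)$, their bound (2) holds without (1). More generally, (3) guarantees (2) if and only if $\kappa\le2\sigma/(1+\sigma)$. With the lower bound alone, the optimal exponent is $a(\sigma,1)=2-\sigma$.

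### 4.2. Power-law Lévy measures

Suppose that, with $0<\sigma<1$ and $0<\beta\le1$,
$$\bar\rho(x)\sim c_0x^{-\sigma}\quad(x\downarrow0),\qquad\bar\rho(x)\sim c_\infty x^{-\beta}\quad(x\to\infty).\tag{4}$$
These are the values of $\beta$ for which (1) fails. Put $A=2^\sigma c_0\Gamma(1-\sigma)$ and, for $\beta<1$,
$$B=\beta(1-\beta)^{(1-\beta)/\beta}\big(c_\infty\Gamma(1-\beta)\big)^{1/\beta}.$$

**Theorem 8.** *Under (4), the following upper limits hold almost surely.*

*(a) If $\beta=1$, then*
$$\limsup_{\alpha\to\infty}\frac{N_\alpha^{(e)}}{\big(N_\alpha(\log N_\alpha)^{-\sigma}\big)^{2/(1+\sigma)}}=\frac{\bar M}2\Big(\frac{(1+\sigma)^\sigma}{Ac_\infty^\sigma}\Big)^{2/(1+\sigma)}.$$

*(b) If $\sigma<\beta<1$, then*
$$\limsup_{\alpha\to\infty}\frac{N_\alpha^{(e)}}{\big(N_\alpha(\log\log N_\alpha)^{\sigma(1-\beta)/\beta}\big)^{2\beta/(\beta+\sigma)}}=\frac{\bar M}2(AB^\sigma)^{-2\beta/(\beta+\sigma)}.$$

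*(c) If $\beta=\sigma$, then*
$$\limsup_{\alpha\to\infty}\frac{N_\alpha^{(e)}}{N_\alpha\log N_\alpha\,(\log\log N_\alpha)^{1-\sigma}}=\frac1{2\Gamma(1-\sigma)\sigma^\sigma(1-\sigma)^{1-\sigma}}.\tag{5}$$
*Moreover, $N_\alpha^{(e)}/(N_\alpha\log N_\alpha)$ converges in distribution to $\xi^{-\sigma}/(2\Gamma(1-\sigma))$, where $\mathbb Ee^{-t\xi}=e^{-t^\sigma}$.*

*(d) If $\beta<\sigma$, then*
$$\limsup_{\alpha\to\infty}\frac{N_\alpha^{(e)}}{N_\alpha(\log\log N_\alpha)^{1-\sigma}}=\gamma^{\sigma-1},$$
*where $\gamma$ is the unique positive zero of*
$$\Lambda(\lambda)=\int_0^\infty\big(e^{\lambda g(x)}-1\big)\beta x^{-1-\beta}dx,\qquad g(x)=\frac{x^\sigma-\sigma x}{1-\sigma}.$$

### 4.3. Stable process

The stable process has $\rho(dw)=w^{-1-\sigma}dw/\Gamma(1-\sigma)$. It satisfies (4) with $\beta=\sigma$, and $\bar M=\infty$. Theorems 4 and 8(c) give the following answer to the conjecture of Caron and Fox.

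**Corollary 9.** *The graph generated by the stable process is sparse. Almost surely it satisfies both (5) and $\liminf N_\alpha^{(e)}/N_\alpha=1$.*

## 5. Discussion

Janson (2018) studied edge-exchangeable graphs in which the weights are fixed and the number of sampled edges grows. For power-law weights he found of order $N\log N$ edges. Through the scaling of the stable process, this gives the typical order in Theorem 8(c) at a single large time. It does not describe the trajectory, along which new weights keep arriving. Related graphs with a fixed number of i.i.d. infinite-mean weights are studied by Avena et al. (2022) and Andreis et al. (2026), with emphasis on degrees and connectivity.

Several of our tools have precedents. Theorem 2 is in the spirit of the lower-function results of Fristedt and Pruitt (1971) for subordinators and of Klass (1984) for partial maxima. The covariance calculation for Theorem 6 and the argument of Lemma 10 are standard for occupancy counts; see Gnedin, Hansen and Pitman (2007) and Janson (2018). Lemma 13 is a version of the trimmed strong law of Mori (1977). The linearization in the proof of Theorem 8(d) comes from the theory of self-normalized sums of Shao (1997). For $\sigma=1/2$, our equation (13) is essentially his law of the iterated logarithm.

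The integral test does not cover functions smaller than $x\log\log x$, which is why Theorem 8(d) needs its own argument. Our proofs also use the product form of the connection probabilities. We leave open the corresponding test for general graphons.

## Appendix A. Proofs of the general results

### A.1. Notation

Unspecified limits are as $\alpha\to\infty$, and relations between random quantities hold almost surely. We write $X_\alpha\lesssim Y_\alpha$ if $X_\alpha\le cY_\alpha$ for all large $\alpha$, with $c$ nonrandom. For large $\alpha$ put
$$\ell_\alpha=\log\log\alpha,\qquad b_\alpha=100\,\ell_\alpha/\alpha,\qquad F_\alpha(t)=\sum_{\theta_i\le\alpha}(1-e^{-tw_i}).$$
Lemmas 10–13 are in Appendix B.

### A.2. Proof of Theorem 5

If $\bar M<\infty$, the claim follows from (R1) and the convergence of $V_\alpha/\alpha$. Suppose that $\bar M=\infty$, so that $V_\alpha/\alpha\to\infty$.

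Let $H=\{i:\theta_i\le\alpha,\ \vartheta_i\le1\}$ and $\mu_\alpha=\mathbb E[N_\alpha^{(e)}\mid\Pi]\le W_\alpha^2$. A pair with exactly one node in $H$ contributes the same amount to $\mu_\alpha$ and to $\sum_{i\in H}F_\alpha(2w_i)$. Bounding the other terms gives
$$\Big|\mu_\alpha-\sum_{i\in H}F_\alpha(2w_i)\Big|\le|H|^2+\Big(\sum_{\theta_i\le\alpha,\ \vartheta_i>1}w_i\Big)^2=O(\alpha^2),$$
by the strong law. Since $w_i\ge f(1)$ on $H$, Lemma 11 gives $\sum_{i\in H}F_\alpha(2w_i)\sim\alpha V_\alpha$. Thus $\mu_\alpha\sim\alpha V_\alpha$.

Given $\Pi$, the count $N_\alpha^{(e)}$ is a sum of independent indicators and is nondecreasing in $\alpha$. Lemma 10, applied conditionally, gives $N_\alpha^{(e)}\sim\mu_\alpha$. ∎

### A.3. Proof of Theorem 6

Condition on $\Pi$. For $\theta_i\le\alpha$, let $I_i$ indicate that $i$ is incident to an edge at time $\alpha$. For $j\ne i$, let $q_{ij}$ be the probability that $i$ has no edge other than possibly $ij$. Then
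$$\operatorname{Cov}(I_i,I_j)=q_{ij}q_{ji}p_{ij}(1-p_{ij})\le q_{ij}p_{ij}.$$
The right side is the probability that $ij$ is the only edge at $i$, so its sum over $j$ is at most $\mathbb EI_i$. Hence the conditional variance of $N_\alpha$ is at most twice its conditional mean, which is
$$\mu_\alpha=\sum_{\theta_i\le\alpha}\big(1-e^{-w_i(2W_\alpha-w_i)}\big)\le F_\alpha(2W_\alpha).$$

Fix $\varepsilon\in(0,1)$. If $w_i\le\varepsilon W_\alpha$, concavity shows that the $i$th term is at least $(1-\varepsilon)(1-e^{-2w_iW_\alpha})$. If $w_i>\varepsilon W_\alpha$, the term is at least $1-e^{-\varepsilon W_\alpha^2}$, which eventually exceeds $1-\varepsilon$. Therefore $\mu_\alpha\sim F_\alpha(2W_\alpha)\sim\alpha\psi(2W_\alpha)$, by Lemma 11. Lemma 10 completes the proof. ∎

### A.4. Proof of Theorem 4

Jensen's inequality gives $V_\alpha\le K_\alpha(1)\,\psi(2W_\alpha/K_\alpha(1))$, and $K_\alpha(1)\sim\alpha$. By Theorems 5 and 6,
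$$N_\alpha^{(e)}\lesssim\alpha^2\psi(W_\alpha/\alpha)\lesssim\alpha N_\alpha.\tag{6}$$
As $N_\alpha/\alpha\sim\psi(2W_\alpha)\to\infty$, the graph is sparse.

For fixed $y\in(0,1]$, the weights with $\theta_i\le\alpha$ and $\vartheta_i>y$ have sum $O(\alpha)$. Subadditivity and $\psi(t)=o(t)$ give
$$\psi(2W_\alpha)\le o(\alpha)+\sum_{\theta_i\le\alpha,\ \vartheta_i\le y}\psi(2w_i).$$
If $\bar M<\infty$, the sum is asymptotic to $\alpha\int_0^y\psi(2f)$. Letting $y\downarrow0$ shows that $N_\alpha=o(\alpha^2)$, and (R1) gives $N_\alpha^{(e)}/N_\alpha\to\infty$.

If $\bar M=\infty$, then $N_\alpha^{(e)}/N_\alpha\sim V_\alpha/\psi(2W_\alpha)$. The choice $y=1$ shows that the lower limit is at least one. Conversely, $\psi(2W_\alpha)$ is at least the largest jump of $V$ up to time $\alpha$. The jumps of $V$ are i.i.d. with infinite mean. By (R2), the largest one is asymptotic to $V_\alpha$ along a sequence of times, so the lower limit is at most one. ∎

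### A.5. Proof of Theorem 2

Write $R(\alpha,y)=\mathsf e(\alpha,y)/\Phi(\mathsf n(\alpha,y))$ and $D=\sup_x\Phi(2x)/\Phi(x)$.

**Step 1: two deterministic inequalities.** Since $\mathsf n$ increases with $\alpha$,
$$R(s\alpha,y)\ge s^2R(\alpha,y)\qquad(0<s\le1).\tag{7}$$
Now let $\alpha$ be large, let $y<y'\le b_\alpha$, and put $d=y'-y$. By Jensen's inequality and concavity,
$$\mathsf e(\alpha,y)-\mathsf e(\alpha,y')\le\alpha^2d\,\psi\big(2m(y)/d\big)\le\max(\alpha d,1)\,\mathsf n(\alpha,y)\le100\,\ell_\alpha\,\mathsf n(\alpha,y).$$
Also $\mathsf n(\alpha,y)\ge\mathsf n(\alpha,y')\ge\mathsf n(\alpha,1)\ge\alpha$. The growth condition on $\Phi$ therefore gives a constant $C_0$ such that, for large $\alpha$ and all $y\le y'\le b_\alpha$,
$$R(\alpha,y)-C_0\le\frac{\mathsf e(\alpha,y')}{\Phi(\mathsf n(\alpha,y))}\le R(\alpha,y').\tag{8}$$
This approximate monotonicity takes the place of regular variation.

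**Step 2: reduction to the total mass.** Apply Lemma 12 with $h=\psi(2f)\mathbf 1_{(0,1]}$ and $y=b_\alpha$. For large $\alpha$ there are between $1$ and $800\ell_\alpha$ points with $\theta_i\le\alpha$ and $\vartheta_i\le b_\alpha$. Each has weight at most $W_\alpha$, and in particular $f(b_\alpha)\le W_\alpha$. Using also $\alpha\lesssim V_\alpha$, we get
$$\mathsf e(\alpha,b_\alpha)\lesssim\alpha V_\alpha\lesssim\mathsf e(\alpha,b_\alpha)+\ell_\alpha\,\alpha\psi(2W_\alpha).$$
Define
$$Q_\alpha=\frac{\mathsf e(\alpha,b_\alpha)}{\Phi(\alpha\psi(2W_\alpha))}.$$
Eventually $N_\alpha\ge\alpha$, so $\ell_\alpha N_\alpha\lesssim\Phi(N_\alpha)$. Theorems 5 and 6 now give
$$Q_\alpha\lesssim N_\alpha^{(e)}/\Phi(N_\alpha)\lesssim Q_\alpha+1.$$
It remains to decide whether $\limsup Q_\alpha=\infty$. For fixed $k$, replacing $W_\alpha$ by $W_\alpha-W_k$ eventually changes $Q_\alpha$ by a factor of at most $D$. By Kolmogorov's law, the event $\{\limsup Q_\alpha=\infty\}$ has probability zero or one.

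**Step 3: the convergent case.** Suppose that $J(C)<\infty$. Let $j_n$ be the largest integer $j\ge0$ with $K_{2^n}(2^{j-n})<2^{j-1}$, and let $j_n=0$ if there is none. By Lemma 12(a), $2^{j_n}<16\log n$ for large $n$, and
$$\Pr(j_n=j)\le2e^{-2^j/8}\qquad(j\ge0),$$
the case $j=0$ being trivial.

Put $y_n=2^{j_n+1-n}$. Then $K_{2^n}(x)\ge2^nx/4$ for all $x\ge y_n$, so Lemma 12(b) gives $W_{2^n}\ge2^nm(y_n)/4$. For large $n$ and $2^n\le\alpha<2^{n+1}$ we also have $y_n\le b_\alpha$. Consequently
$$Q_\alpha\le4D^2R(2^n,y_n).$$

Call $(n,j)$ *bad* if $2^j<16\log n$ and $R(2^n,2^{j+1-n})>2^{12}C+C_0$. For a bad pair with $n$ large, (8) at time $2^n$ followed by (7) shows that $R>C$ on the rectangle
$$[2^{n-6},2^{n-5})\times[2^{j+1-n},2^{j+2-n}).$$
This rectangle has area at least $1/32$, and $\alpha y\le2^j/8$ on it. It therefore contributes at least $e^{-2^j/8}/32$ to $J(C)$. The rectangles are disjoint, so the sum of $\Pr(j_n=j)$ over bad pairs is finite. By Borel–Cantelli, $(n,j_n)$ is bad only finitely often. Hence $Q_\alpha=O(1)$.

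**Step 4: the divergent case.** Suppose that $J(C)=\infty$ for all $C$, and fix $C>4C_0$. The region $y>b_\alpha$ contributes a finite amount to $J(C)$, since $\int^\infty\alpha^{-1}(\log\alpha)^{-100}d\alpha<\infty$.

Consider the large integers $n$ for which the set
$$\{(\alpha,y):2^n\le\alpha<2^{n+1},\ y\le b_\alpha,\ R(\alpha,y)>C\}$$
is nonempty. For each, choose a point $(\alpha_n,x_n)$ of the set at which $\alpha y$ is within $1$ of its infimum, and put $\lambda_n=2^nx_n$. The set contributes at most $e^{1-\lambda_n}$ to $J(C)$. Thus $\sum e^{-\lambda_n}=\infty$, where sums from now on run over these $n$. Moreover $x_n\le b_{2^n}$, and $R(2^n,x_n)>C/4$ by (7).

Let
$$G_n=\{K_{2^n}(x_n)=0,\ W_{2^n}\le2^{n+1}m(x_n)\}.$$
Given $K_{2^n}(x_n)=0$, the mean of $W_{2^n}$ is $2^nm(x_n)$. Markov's inequality gives $\frac12e^{-\lambda_n}\le\Pr(G_n)\le e^{-\lambda_n}$.

For $k<n$, the event $G_k\cap G_n$ forces the disjoint rectangles $(0,2^k]\times(0,x_k]$ and $(2^k,2^n]\times(0,x_n]$ to be empty. Separating the cases $\lambda_n\le2^{n-k}$ and $\lambda_n>2^{n-k}$, we find
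$$\Pr(G_k\cap G_n)\le e^{-\lambda_k-\lambda_n(1-2^{k-n})}\le e^{-\lambda_k}\big(e^{1-\lambda_n}+e^{-2^{n-k-1}}\big).$$
If $\Sigma$ is a partial sum of $\sum e^{-\lambda_n}$, the corresponding double sum of $\Pr(G_k\cap G_n)$ is thus at most $e\Sigma^2+3\Sigma$. By (R5), infinitely many $G_n$ occur with probability at least $1/(4e)$.

On $G_n$ we have $2^n\psi(2W_{2^n})\le2\mathsf n(2^n,x_n)$. The first inequality in (8) then gives $Q_{2^n}\ge(C/4-C_0)/D$. Letting $C\to\infty$, we obtain $\Pr(\limsup Q_\alpha=\infty)\ge1/(4e)$. By Step 2 this probability is one. ∎

### A.6. Proof of Corollary 3

Take $\Phi(x)=x^a$ with $a>1$, and recall that $\mathsf n(t,1/t)\ge t$ for large $t$.

If $a>a_\rho$, then eventually $R(t,1/t)\le t^{-\delta}$ for some $\delta>0$. For $y\le b_\alpha$, inequalities (8) and (7) give
$$R(\alpha,y)\le C_0+(100\ell_\alpha)^2R(1/b_\alpha,b_\alpha)=C_0+o(1).$$
Hence $J(C_0+1)<\infty$.

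If $1<a<a_\rho$, then $R(t,1/t)\to\infty$ along a sequence. By (8) and (7), $R$ tends to infinity uniformly on the corresponding rectangles $[t/2,t]\times[1/t,2/t]$. The integral of $e^{-\alpha y}$ over each is at least $e^{-2}/2$, and infinitely many of them are disjoint. So $J(C)=\infty$ for all $C$.

Theorem 2 and the trivial bound $N_\alpha\le2N_\alpha^{(e)}$ complete the proof. ∎

## Appendix B. Technical lemmas

**Lemma 10.** *Let $X_\alpha\ge0$ be nondecreasing in $\alpha$, with finite mean $\mu_\alpha\to\infty$ and variance at most $2\mu_\alpha$. Then $X_\alpha\sim\mu_\alpha$ almost surely.*

*Proof.* For $k\ge1$, let $I_k$ be the interval on which $k^2\le\mu_\alpha<(k+1)^2$, and ignore the empty ones. On $I_k$ we have $\mathbb E(X_\alpha-k^2)^2\le17k^2$. The infimum and supremum of $X$ on $I_k$ are limits along deterministic sequences in $I_k$. Fatou's lemma therefore gives $\mathbb E\sup_{I_k}(X_\alpha/k^2-1)^2\le34/k^2$, which is summable. ∎

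**Lemma 11.** *For every $t_0>0$, almost surely $F_\alpha(t)/(\alpha\psi(t))\to1$ uniformly in $t\ge t_0$.*

*Proof.* By Campbell's formula, $F_\alpha(t)$ has mean $\alpha\psi(t)$ and variance at most $\alpha\psi(t)$. Fix $r>1$ and define $t_k$ by $\psi(t_k)=r^k\psi(t_0)$. Then
$$\sum_{n,k\ge0}\mathbb E\Big(\frac{F_{r^n}(t_k)}{r^n\psi(t_k)}-1\Big)^2\le\sum_{n,k\ge0}\frac{r^{-n-k}}{\psi(t_0)}<\infty.$$
So the ratio tends to one on the grid as $n\to\infty$, uniformly in $k$. By monotonicity in both variables, it lies between $r^{-2}-o(1)$ and $r^2+o(1)$ for all $t\ge t_0$. Let $r\downarrow1$. ∎

**Lemma 12.** *(a) We have $\Pr\big(K_{2^n}(2^{j-n})\notin[2^{j-1},2^{j+1}]\big)\le2e^{-2^j/8}$. Almost surely, for large $n$, none of these events with $2^j\ge16\log n$ occurs. Almost surely, for large $\alpha$,*
$$\alpha x/8\le K_\alpha(x)\le8\alpha x\qquad\text{for all }x\ge b_\alpha.$$

*(b) Let $h\ge0$ be nonincreasing. If $K_\alpha(x)\ge cx$ for all $x\ge y$, then $\sum_{\theta_i\le\alpha}h(\vartheta_i)\ge c\int_y^\infty h$. If $K_\alpha(x)\le cx$ for all $x\ge y$, then*
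$$\sum_{\theta_i\le\alpha,\ \vartheta_i>y}h(\vartheta_i)\le c\Big(yh(y)+\int_y^\infty h\Big).$$

*Proof.* (a) The first claim is Chernoff's bound for a Poisson variable with mean $2^j$. Its sum over $2^j\ge16\log n$ is $O(n^{-2})$, which gives the second claim. Now let $2^n\le\alpha<2^{n+1}$ and $2^k\le x<2^{k+1}$, with $x\ge b_\alpha$. For large $n$ we have $2^{n+k}\ge25\ell_\alpha\ge16\log(n+1)$. Hence
$$2^{n+k-1}\le K_{2^n}(2^k)\le K_\alpha(x)\le K_{2^{n+1}}(2^{k+1})\le2^{n+k+3},$$
which gives the third claim.

(b) Both inequalities are immediate when $h$ is the indicator of an interval with left endpoint zero. The general case follows from $h=\int_0^\infty\mathbf 1\{h>s\}\,ds$. ∎

**Lemma 13.** *Let $Y$ be a compound Poisson process with positive jumps, whose Lévy measure has tail asymptotic to $c/x$ at infinity. Let $\Delta_\alpha$ be its largest jump up to time $\alpha$. Then $Y_\alpha-\Delta_\alpha\sim c\alpha\log\alpha$ and $\liminf Y_\alpha/(\alpha\log\alpha)=c$ almost surely.*

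*Proof.* Fix $r>1$. Put $x_n=r^nn^{2/3}$, and let $Y^{(n)}$ be the sum of the jumps not exceeding $x_n$. For $t\in\{r^n,r^{n+1}\}$, the variable $Y_t^{(n)}$ has mean asymptotic to $ct\log t$ and variance $O(tx_n)$. The ratio of its variance to its squared mean is thus $O(n^{-4/3})$, and $Y_t^{(n)}\sim ct\log t$ almost surely.

The probability of two jumps larger than $x_n$ before time $r^{n+1}$ is also $O(n^{-4/3})$. So for large $n$ and $r^n\le\alpha\le r^{n+1}$,
$$Y_{r^n}^{(n)}-x_n\le Y_\alpha-\Delta_\alpha\le Y_{r^{n+1}}^{(n)}.$$
Letting $r\downarrow1$ gives the first claim. The second follows because $\Delta_\alpha/(\alpha\log\alpha)\to0$ in probability, and hence almost surely along a subsequence. ∎

## Appendix C. Proofs for the special cases

### C.1. Proof of Theorem 7

**Upper bound.** Put $q=\psi(W_\alpha/\alpha)$. Eventually $W_\alpha/\alpha\ge f(1)/2$, so (3) gives $q\lesssim(W_\alpha/\alpha)^\kappa$. By (6) and Theorem 6,
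$$N_\alpha^{(e)}\lesssim\alpha^2q,\qquad\alpha q\lesssim N_\alpha,\qquad\alpha^{1+\sigma}q^{\sigma/\kappa}\lesssim\alpha W_\alpha^\sigma\lesssim N_\alpha.$$
Let $s=\min\{1,(2+\sigma-2\sigma/\kappa)^{-1}\}$. The geometric mean of the last two bounds, with weights $1-s$ and $s$, is
$$\alpha^{1+s\sigma}q^{1-s+s\sigma/\kappa}\lesssim N_\alpha.$$
Our choice of $s$ gives $1-s+s\sigma/\kappa\ge(1+s\sigma)/2$, and $q$ is bounded away from zero. Hence $\alpha^2q\lesssim N_\alpha^{2/(1+s\sigma)}$. Substituting the value of $s$ shows that $2/(1+s\sigma)=a(\sigma,\kappa)$.

**Optimality.** Let $\rho_0(dw)=w^{-1-\sigma}e^{-w}dw$. It satisfies (1), and its Laplace exponent $\psi_0$ has order $t^\sigma$ on $[1,\infty)$. Theorem 6 and (R1) give $a_{\rho_0}=2/(1+\sigma)$, which settles the first case.

Now let $\kappa>2\sigma/(1+\sigma)$. Put $x_1=3$, $x_{k+1}=\exp(e^{x_k})$ and $r_k=1/\log x_k$, and define
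$$\rho=\rho_0+\sum_kr_k\big(x_k^\kappa\,\delta_{1/x_k}+\delta_{x_k}\big).$$
Then $\sum r_k<\infty$, and
$$\psi_0(t)\le\psi(t)\le\psi_0(t)+\sum_jr_j\big(\min(x_j,t)^\kappa+1\big).$$
So $\rho$ is a Lévy measure satisfying (3).

Write $x=x_k$ and $\alpha=x^{\kappa/\sigma-1}$. Since $\sum_{j>k}r_j=O(e^{-x})$, the last display gives $\psi(2\alpha x)=O(x^\kappa)$. The atom at $1/x$ gives $\psi(2x)\ge r_kx^\kappa/2$. With probability tending to one as $k\to\infty$, the following three events occur.

- No weight $x_j$ with $j>k$ arrives by time $\alpha$.
- The other weights arriving by time $\alpha$ have sum at most $\alpha x$. This follows from Markov's inequality, since their sum has mean $o(\alpha x)$.
- At least $\alpha r_k/2$ weights equal to $x$ arrive by time $\alpha$. For large $k$ these have $\vartheta_i\le1$.

Almost surely, all three events therefore occur for infinitely many $k$. Along these $k$, Theorems 5 and 6 give
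$$N_\alpha\lesssim\alpha x^\kappa,\qquad\alpha^2x^\kappa/(\log x)^2\lesssim N_\alpha^{(e)}.$$
It follows that
$$a_\rho\ge\frac{2(\kappa/\sigma-1)+\kappa}{\kappa/\sigma-1+\kappa}=a(\sigma,\kappa).\qquad∎$$

### C.2. Proof of Theorem 8(a)–(c)

By (R3) and Theorem 6,
$$N_\alpha\sim A\alpha W_\alpha^\sigma.\tag{9}$$
Under (4) we have $f(x)\sim(c_\infty/x)^{1/\beta}$ as $x\downarrow0$, and $\psi(t)=O(t^\beta\log(1/t))$ as $t\downarrow0$. Markov's inequality for $1-e^{-W_\alpha/x}$ gives $\Pr(W_\alpha>x)\le2\alpha\psi(1/x)$. Borel–Cantelli along the powers of two gives the upper bound below, and Lemma 12(a) gives the lower bound:
$$f(b_\alpha)\le W_\alpha\lesssim(\alpha\log^3\alpha)^{1/\beta}.\tag{10}$$
Consequently
$$\log N_\alpha\sim(1+\sigma/\beta)\log\alpha,\qquad\log\log N_\alpha\sim\ell_\alpha.\tag{11}$$
Also $\bar M<\infty$ if and only if $\beta>\sigma$. Define
$$T_\alpha=\sum_{\theta_i\le\alpha,\ \vartheta_i\le1}w_i,\qquad S_\alpha=\sum_{\theta_i\le\alpha,\ \vartheta_i\le1}w_i^\sigma.$$
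Since $W_\alpha-T_\alpha=O(\alpha)$ and $T_\alpha/\alpha\to\infty$, we have $W_\alpha\sim T_\alpha$.

If $\beta=1$, Lemma 13 applied to $T$ gives $\liminf W_\alpha/(\alpha\log\alpha)=c_\infty$. If $\beta<1$, (R3) and (R4) give $\liminf W_\alpha\ell_\alpha^{(1-\beta)/\beta}\alpha^{-1/\beta}=B$. Combining these limits with (9), (11) and (R1) proves (a) and (b).

Suppose now that $\beta\le\sigma$. Then $S_\alpha/\alpha\to\infty$, and the weights below any fixed level contribute $O(\alpha)$ to both $S_\alpha$ and $V_\alpha$. Thus $V_\alpha\sim AS_\alpha$. By Theorem 5 and (9),
$$N_\alpha^{(e)}/N_\alpha\sim S_\alpha/W_\alpha^\sigma\sim S_\alpha/T_\alpha^\sigma.\tag{12}$$

When $\beta=\sigma$, Lemma 13 applies to $S$ with $c=c_\infty$. The largest jump of $S$ up to time $\alpha$ is at most $W_\alpha^\sigma$, and $\log N_\alpha\sim2\log\alpha$. Therefore
$$\frac{N_\alpha^{(e)}}{N_\alpha\log N_\alpha}=(1+o(1))\frac{c_\infty\alpha}{2W_\alpha^\sigma}+o(1).$$
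The upper limit in (5) is thus $c_\infty/(2B^\sigma)$, which is the stated constant. Finally, (R3) and $\mathbb Ee^{-tW_\alpha}=e^{-\alpha\psi(t)}$ show that $W_\alpha/(c_\infty\Gamma(1-\sigma)\alpha)^{1/\sigma}$ converges in distribution to $\xi$. This gives the limit law. ∎

### C.3. Proof of Theorem 8(d)

Put $L_\alpha=(S_\alpha/T_\alpha^\sigma)^{1/(1-\sigma)}$. By (11) and (12), it suffices to prove that
$$\limsup L_\alpha/\ell_\alpha=1/\gamma.\tag{13}$$

**The constant.** The function $g$ increases to $g(1)=1$ and then decreases to $-\infty$. For $\lambda>0$ we have $|e^{\lambda g(x)}-1|\le C_\lambda\min(1,x^\sigma)$. As $\beta<\sigma$, the function $\Lambda$ is finite, smooth and strictly convex on $(0,\infty)$, with $\Lambda(0+)=0$ and $\Lambda(\infty)=\infty$. As $\lambda\downarrow0$, the ratio $\Lambda(\lambda)/\lambda$ decreases to $\int g(x)\beta x^{-1-\beta}dx=-\infty$. So $\Lambda$ has a unique positive zero $\gamma$, is negative on $(0,\gamma)$, and satisfies $d:=\Lambda'(\gamma)>0$.

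**Linearization.** Put $U_\alpha=T_\alpha/L_\alpha$, so that $T_\alpha=L_\alpha U_\alpha$ and $S_\alpha=L_\alpha U_\alpha^\sigma$. For $u>0$,
$$X_\alpha(u):=\sum_{\theta_i\le\alpha,\ \vartheta_i\le1}g(w_i/u)=L_\alpha\,g(U_\alpha/u)\le L_\alpha.\tag{14}$$
Subadditivity and Hölder's inequality give $1\le L_\alpha\le K_\alpha(1)$. Hence $U_\alpha\le T_\alpha$ and $U_\alpha\to\infty$.

For fixed $u$, the process $X_\alpha(u)$ is compound Poisson, with
$$\log\mathbb Ee^{\lambda X_\alpha(u)}=\alpha c_\infty u^{-\beta}\Lambda_u(\lambda),\qquad\Lambda_u(\lambda)=\int_0^{u^\beta/c_\infty}\Big(e^{\lambda g(f(c_\infty u^{-\beta}z)/u)}-1\Big)dz.$$
The argument of $g$ is at most a constant times $z^{-1/\beta}$, and it tends to $z^{-1/\beta}$ as $u\to\infty$. The integrand is thus dominated by a multiple of $\min(1,z^{-\sigma/\beta})$. It follows that $\Lambda_u(\lambda)\to\Lambda(\lambda)$ for every $\lambda>0$.

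**Upper bound.** Fix $0<\lambda<\gamma$, and fix $r>1$ with $g(r)>0$. For large $j$ we have $\Lambda_{r^j}(\lambda)<0$, so $e^{\lambda X_\alpha(r^j)}$ is a positive supermartingale in $\alpha$ started at one. The maximal inequality gives
$$\Pr\Big(\sup_\alpha\lambda X_\alpha(r^j)>r\log j\Big)\le j^{-r}.$$
Almost surely, only finitely many of these events occur. For large $\alpha$, choose $j$ with $r^j\le U_\alpha<r^{j+1}$. Then (14) and (10) give
$$\lambda g(r)L_\alpha\le\lambda X_\alpha(r^j)\le r\log j\le r\ell_\alpha+O(1).$$
Letting $r\downarrow1$ and $\lambda\uparrow\gamma$ proves the upper bound in (13).

**Lower bound.** Fix $\varepsilon\in(0,1)$, and put
$$\alpha_n=\exp(n^{1+\varepsilon}),\qquad k_n=\frac{(1-\varepsilon)\log n}{\gamma d},\qquad u_n=\Big(\frac{c_\infty(\alpha_n-\alpha_{n-1})}{k_n}\Big)^{1/\beta}.$$
The variables $Y_n=X_{\alpha_n}(u_n)-X_{\alpha_{n-1}}(u_n)$ are independent, and $k_n^{-1}\log\mathbb Ee^{\lambda Y_n}\to\Lambda(\lambda)$ for $\lambda>0$.

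Tilt the law of $Y_n$ by the density $e^{\gamma Y_n}/\mathbb Ee^{\gamma Y_n}$, whose denominator is $e^{o(k_n)}$. Under the tilted law, $k_n^{-1}$ times the logarithmic moment generating function tends to $\Lambda(\gamma+s)$ for $|s|<\gamma$. Chernoff's bound then shows that $|Y_n/k_n-d|\le\varepsilon d$ with tilted probability tending to one. Undoing the tilt, we get
$$\Pr\big(Y_n\ge(1-\varepsilon)dk_n\big)\ge e^{-(1+\varepsilon)\gamma dk_n+o(k_n)}=n^{-(1-\varepsilon^2)+o(1)}.$$
By the second Borel–Cantelli lemma, $Y_n\ge(1-\varepsilon)^2\gamma^{-1}\log n$ infinitely often.

The earlier points contribute $X_{\alpha_{n-1}}(u_n)\ge-\frac\sigma{1-\sigma}T_{\alpha_{n-1}}/u_n$. This bound tends to zero by (10), because $\alpha_n/\alpha_{n-1}\ge\exp((n-1)^\varepsilon)$. So (14) gives $L_{\alpha_n}\ge Y_n-o(1)$. As $\ell_{\alpha_n}=(1+\varepsilon)\log n$,
$$\limsup\frac{L_\alpha}{\ell_\alpha}\ge\frac{(1-\varepsilon)^2}{(1+\varepsilon)\gamma}.$$
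Letting $\varepsilon\downarrow0$ proves (13). ∎
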